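# A Converse to the Convergence Theorem for the Owens–Sreedharan Least Squares Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Owens and Sreedharan minimizes the residual of an overdetermined linear system in a smooth, strictly convex norm. When it does not terminate, it produces positive lower bounds which increase strictly to the minimum, and strict upper bounds which converge to it. It is shown that every pair of sequences with these properties is produced, term by term, by some system and some smooth, strictly convex norm. If the sequences stay within a factor 1.01 of their limit, five equations in two unknowns suffice, and neither number can be reduced. For unrestricted sequences no fixed size suffices. Convergence can be arbitrarily slow for four equations in one unknown. When the number of equations exceeds the rank by two, the lower bounds converge geometrically, with worst-case ratio 1/2. In a smooth norm which is not strictly convex, both bounds can stay away from the minimum.

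## 1. INTRODUCTION

Let $Ax=b$ be an inconsistent system of $m$ real linear equations in $n$ unknowns, and let

$$\rho=\min_x\|b-Ax\|.$$

Owens and Sreedharan [9] gave an algorithm for this problem which solves two ordinary least squares problems per iteration. Its $k$th iteration yields a lower bound $d_k$ and an upper bound $u_k$ for $\rho$. They proved that if the norm is smooth and strictly convex and the run is infinite, then $d_k$ increases strictly to $\rho$ and $u_k$ tends to $\rho$. Their paper ends by noting that no estimate of $d_{k+1}-d_k$ is available, and that $u_k$ oscillated in some of their computations.

We show that, under their hypotheses, nothing more can be proved about these bounds. Any sequences with $0<d_1<d_2<\cdots<\rho<u_k$ and common limit $\rho$ occur exactly, for a suitable system and norm. If the sequences lie within a factor 1.01 of $\rho$, one may take any inconsistent system with $\operatorname{rank}A\ge2$ and $m-\operatorname{rank}A\ge3$, and both inequalities are necessary. We also show that strict convexity cannot be removed from the convergence theorem.

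Earlier algorithms for general norms are those of Owens [8] and Sreedharan [10]. For the $l_p$ norms there are other methods with proved rates; see Adil, Kyng, Peng, and Sachdeva [1]. Our norms are built to fit the given sequences. We make no claim about the rate in an $l_p$ norm, or about higher derivatives of the norms constructed.

The models for our main theorem are Bernstein's theorem on prescribed errors of best approximation [4] and the theorem of Greenbaum, Pták, and Strakoš [6] on prescribed residual norms of GMRES. For arbitrarily slow convergence of alternating projections onto subspaces, see Bauschke, Deutsch, and Hundal [3]. In those results the dimension is infinite or grows with the number of prescribed terms. Here two infinite sequences are prescribed in $\mathbb R^5$.

We choose the iterates first and the norm afterwards. This strategy is used for convex functions by Taylor, Hendrickx, and Glineur [11] and by Bolte and Pauwels [5]. Our iterates follow a zigzag of the kind familiar from Wolfe's example of failure of steepest descent [12]. The additional difficulty here is that the primal and dual iterates determine each other, and a single norm must fit both.

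Section 2 contains notation and an interpolation lemma. Section 3 recalls the algorithm and reduces the construction of a run to inequalities between inner products. The examples are built in Section 4, and Section 5 treats the restrictions on the size of the system.

## 2. PRELIMINARIES AND INTERPOLATION BY NORMS

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. As in [9], $K=\operatorname{Ker}A^T$, $E$ is the orthogonal projection onto $K$, and $s=Eb\ne0$. Thus $\dim K=m-\operatorname{rank}A$, and the residuals form the set $s+K^\perp$.

The dual norm is $\|\cdot\|'$. For nonzero $y$ and $t$, dual vectors $y'$ and $t^*$ are defined by

$$\|y'\|=1,\quad\langle y',y\rangle=\|y\|',\qquad\|t^*\|'=1,\quad\langle t,t^*\rangle=\|t\|.$$

The norm is strictly convex exactly when every $y'$ is unique. It is smooth exactly when every $t^*$ is unique, or equivalently when $\|\cdot\|'$ is strictly convex. If $y\in K$, $\|y\|'=1$, and $t\in s+K^\perp$, then $\langle s,y\rangle\le\rho\le\|t\|$.

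Let $\Gamma$ be a nonempty compact set of pairs $(x,y)\in\mathbb R^m\times\mathbb R^m$, each with $\langle x,y\rangle=1$. We call $\Gamma$ *separated* if

$$|\langle\xi,y\rangle|<1\quad\text{whenever }(x,y),(\xi,\eta)\in\Gamma\text{ and }(x,y)\ne\pm(\xi,\eta).$$

We call it *weakly separated* if this inequality holds whenever $y\ne\pm\eta$. A pair $(x,y)$ is *simple* if it is an isolated point of $\Gamma$ and no other pair has second component $\pm y$. A norm *fits* $\Gamma$ if $\|x\|=\|y\|'=1$ for all $(x,y)\in\Gamma$.

The next lemma is related to the $C^1$ convex extension theorem of Azagra and Mudarra [2]. We need strict convexity as well, and obtain it by a category argument in the manner of Klee [7].

**2.1. LEMMA.** (i) *If $\Gamma$ is weakly separated, it is fitted by a smooth norm for which $x$ is the only choice of $y'$ whenever $(x,y)$ is simple.*

(ii) *If $\Gamma$ is separated, it is fitted by a smooth, strictly convex norm. If $\Lambda>\max(|x|,|y|)$ throughout $\Gamma$, we may require $\Lambda^{-1}|z|\le\|z\|\le\Lambda|z|$. We may also require invariance under any group of orthogonal maps which preserves $\Gamma$.*

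*Proof.* Fix $\Lambda$ as in (ii); necessarily $\Lambda>1$. For $\pi=(\xi,\eta)\in\Gamma$ put $P_\pi z=z-\langle\xi,z\rangle\eta$. For $r>0$ let

$$\omega(r)=\min\{1-\langle\xi,y\rangle^2 : \pi\in\Gamma,\ (x,y)\in\Gamma,\ |P_\pi y|\ge r\},$$

with $\omega(r)=1$ if the set is empty. By weak separation, $|\langle\xi,y\rangle|=1$ forces $P_\pi y=0$. Compactness therefore makes $\omega$ positive, and $\omega$ is nondecreasing. Hence, for $c>0$, the function $\psi(r)=c\int_0^r\sigma\omega(\sigma)\,d\sigma$ is increasing and strictly convex, and $\psi(r)\le cr^2\omega(r)$. Define

$$F_\pi(z)=\langle\xi,z\rangle^2+\psi(|P_\pi z|),\qquad F(z)=\max\Big\{\Lambda^{-2}|z|^2,\ \max_{\pi\in\Gamma}F_\pi(z)\Big\}.$$

For small $c$ we have $F(z)\le1$ when $|z|\le1/\Lambda$, and

$$F_\pi(y)\le\tfrac12\big(1+\langle\xi,y\rangle^2\big)\le1,\qquad(x,y)\in\Gamma.\tag{2.1.1}$$

Each $F_\pi$ is even, and it is strictly convex because $z\mapsto(\langle\xi,z\rangle,P_\pi z)$ is injective. The maximum is attained, so $F$ is strictly convex. Thus $\{F\le1\}$ is the unit ball of a strictly convex norm $\|\cdot\|'$, whose dual $\|\cdot\|$ is smooth.

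For $(x,y)\in\Gamma$, this ball contains $y$ and lies in the slab $|\langle x,\cdot\rangle|\le1$. So $\|y\|'\le1$ and $\|x\|\le1$, with equality since $\langle x,y\rangle=1$. If $(x,y)$ is simple, (2.1.1) and compactness give $F=F_{(x,y)}$ near $y$. Then $F$ is differentiable at $y$ with gradient $2x$, and the ball has only one supporting hyperplane there. This proves (i).

For (ii), let $\mathcal N$ be the set of norms which fit $\Gamma$ and have the stated bounds and invariance. Let $\mathcal N'$ be the set of their duals. Fitting means that $\|x\|\le1$ and $\|\cdot\|\ge|\langle\cdot,y\rangle|$ for all pairs, and it has a symmetric description in terms of the dual norm. So both sets are convex, and they are compact under uniform convergence on the Euclidean sphere. Duality is a homeomorphism between them.

We have constructed a strictly convex member of $\mathcal N'$. Since $\Gamma$ is separated, exchanging the two components gives one of $\mathcal N$. Convex combinations show that the strictly convex members are dense in each set. They also form a $G_\delta$, being defined by the open conditions

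$$\|z+w\|<\|z\|+\|w\|\quad\text{for all }|z|=|w|=1,\ |z-w|\ge1/i,\qquad i=1,2,\dots.$$

By Baire's theorem some member of $\mathcal N$ is strictly convex and has a strictly convex dual. ∎

## 3. ALGORITHM

For nonzero $w\in K$ put

$$f(w)=\|w\|'s-\langle s,w\rangle Ew'.$$

Then $f(w)\in K$ and $\langle f(w),w\rangle=0$. The algorithm of [9] starts from $y_1\in K$ with $\|y_1\|'=1$ and $\langle s,y_1\rangle>0$. We call the ray through $y_1$ the *starting direction*; the one suggested in [9] is that of $s$. With tolerance zero, the $k$th iteration is as follows.

(a) Put $d_k=\langle s,y_k\rangle$, $t_k=s+d_k(I-E)y_k'$, and $u_k=\|t_k\|$. Stop if $u_k=d_k$ or $t_k^*\in K$.

(b) Put $r_k=Et_k^*/\|Et_k^*\|'$.

(c) If $\langle f(r_k),y_k\rangle\le0$, put $y_{k+1}=r_k$.

(d) Otherwise find $w\in[y_k,r_k]$ with $\langle f(w),r_k-y_k\rangle=0$, and put $y_{k+1}=w/\|w\|'$.

**3.1. THEOREM** [9, Theorems 2.3 and 4.6, Lemmas 4.2 and 4.3]. *Suppose that the norm is smooth and strictly convex and the run is infinite. Then $y_k$ and $r_k$ are linearly independent, $t_k$ converges to the minimal residual $t$, $y_k$ converges to $t^*$, and*

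$$0<d_1<d_2<\cdots,\qquad u_k>\rho\ \text{ for all }k,\qquad\lim d_k=\lim u_k=\rho.\tag{3.1.1}$$

A pair of real sequences satisfying (3.1.1) will be called *admissible with limit $\rho$*.

We design runs in a model space $\mathbb R^{m_1}\times\mathbb R^{m_2}$, in which $K$ is the first factor and $s$ is the first unit vector. Let $0<d_1<d_2<\cdots<1<u_k$. A *script of type $(m_1,m_2)$* for these numbers consists of vectors $x_k,y_k,t_k,z_k$ such that, for each $k$,

$$y_k\in K,\qquad\langle s,y_k\rangle=d_k,\qquad t_k=s+d_k(I-E)x_k,\tag{S1}$$

and one of the following holds with some $\lambda,\mu>0$:

$$y_{k+1}=\lambda y_k+\mu Ez_k,\qquad d_{k+1}\langle x_{k+1},y_k\rangle=d_k;\tag{S2}$$

$$y_{k+1}=\mu Ez_k,\qquad d_{k+1}\langle x_{k+1},y_k\rangle\ge d_k.\tag{S3}$$

The *graph* of the script is the closure of the set consisting of $(s,s)$ and all the pairs $(x_k,y_k)$ and $(t_k/u_k,z_k)$.

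**3.2. LEMMA.** *Suppose that a script of type $(m_1,m_2)$ has a separated graph. Let $Ax=b$ be inconsistent, with $\dim K\ge m_1$ and $\operatorname{rank}A\ge m_2$. Let $\rho>0$ and a starting direction be given. Then there is a smooth, strictly convex norm for which the minimum is $\rho$, the run is infinite, and the bounds are $\rho d_k$ and $\rho u_k$.*

*If the graph is only weakly separated and every $(x_k,y_k)$ is simple, the same holds with a smooth norm, whichever dual vectors the algorithm selects.*

*Proof.* Multiplying the norm by $\rho$ multiplies the minimum and both bounds by $\rho$, so let $\rho=1$. Append zero coordinates so that the model has the dimensions of the given system.

Choose an isomorphism $T$ which carries the model's $K$, $K^\perp$, and $s$ to those of the system. We may also require it to carry $K\cap y_1^\perp$ to the hyperplane of $K$ orthogonal to the starting direction. Apply $T$ to $x_k,t_k$ and $(T^T)^{-1}$ to $y_k,z_k$. Both maps intertwine the projections $E$, and inner products between the two families are preserved. So (S1)–(S3) and the separation properties persist, and $y_1$ now has the required direction. The pair $(s,s)$ becomes $(s,y_*)$ with $y_*\in K$.

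Take the norm given by Lemma 2.1. The pair $(s,y_*)$ shows that the minimum is 1. Suppose the algorithm has reached $y_k$. Then $y_k'=x_k$, so (a) computes the script's $t_k$, with $\|t_k\|=u_k$ and $t_k^*=z_k$. The algorithm does not stop, since $d_k<u_k$, and $z_k\in K$ would give $u_k=\langle s,z_k\rangle\le1$.

Under (S3), $r_k$ is the script's $y_{k+1}$, and the test in (c) is passed.

Under (S2), the unit vectors $y_k,y_{k+1}$ are independent because $0<d_k<d_{k+1}$. They span a plane containing $r_k$, and on this plane

$$\langle s,\cdot\rangle=d_{k+1}\langle x_{k+1},\cdot\rangle.\tag{3.2.1}$$

Hence the positive multiple of $y_{k+1}$ on $[y_k,r_k]$ solves the equation in (d).

Conversely, let $w$ be any solution in (d), or let $w=r_k$ pass the test in (c). In the first case $f(w)$ is orthogonal to the plane. In the second, $\langle f(w),y_k\rangle\le0=\langle f(w),r_k\rangle$. Either way $\langle f(w),y_{k+1}\rangle\le0$, and so

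$$d_{k+1}\|w\|'\le\langle s,w\rangle\langle w',y_{k+1}\rangle\le|\langle s,w\rangle|=d_{k+1}|\langle x_{k+1},w\rangle|$$

by (3.2.1). Smoothness now forces $w$ to be a multiple of $y_{k+1}$. Thus the test in (c) fails, and (d) returns $y_{k+1}$. ∎

## 4. PRESCRIBED BOUNDS

In this section $e_k\in\mathbb R^2$ denotes $(1,0)$ for odd $k$ and $(0,1)$ for even $k$. We write $j\equiv k$ for equal parity. Vectors of the model are written in three blocks, of which the first two make up $K=\mathbb R\times\mathbb R^2$. We begin with an explicit construction which prescribes the lower bounds.

**4.1. THEOREM.** *Let $Ax=b$ be inconsistent, with $\operatorname{rank}A\ge1$ and $\dim K\ge3$, and fix a starting direction. Let $\rho>0$ and $\frac45\rho\le d_1<d_2<\cdots<\rho$. There is a smooth norm for which the minimum is $\rho$, the run is infinite, and the bounds are $d_k$ and $u_k=\rho^2/d_k$, whichever dual vectors are selected. If $d_k\to\rho$, the norm can also be taken strictly convex.*

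*Proof.* Let $\rho=1$ and write $u_k=1/d_k=1+\tau_k^2$, so that $\frac12\ge\tau_1>\tau_2>\cdots>0$. With $c_k=1-\tau_k^2$ and $\sigma_k=(-1)^k$, put

$$\begin{aligned}
x_k&=(c_k,\ 2\tau_ke_k,\ \sigma_k\tau_ku_k),& y_k&=d_k(1,\ \tau_ke_k+\tau_{k+1}e_{k+1},\ 0),\\
t_k&=(1,\ 0,\ \sigma_k\tau_k),& z_k&=(c_k,\ c_k\tau_{k+1}e_{k+1}-2\tau_ke_k,\ 2\sigma_k\tau_k).
\end{aligned}$$

Condition (S1) is immediate. The vectors $y_k/d_k$, $y_{k+1}/d_{k+1}$, and $Ez_k/c_k$ differ only in the coefficient of $e_k$, which takes the values $\tau_k>\tau_{k+2}>-2\tau_k/c_k$. Also $\langle x_{k+1},y_k\rangle=d_k(1+\tau_{k+1}^2)$. So (S2) holds, and we have a script of type $(3,1)$.

We have $\langle x_k,y_k\rangle=1$ and, for all $j,k$,

$$0<\langle x_k,y_j\rangle\le1-d_j(\tau_k-\tau_j)^2,\tag{4.1.1}$$

$$0<\langle t_k,z_j\rangle=u_k-(\sigma_k\tau_k-\sigma_j\tau_j)^2,\qquad\langle t_k,y_j\rangle=d_j,\tag{4.1.2}$$

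$$\langle x_k,z_j\rangle=c_kc_j-\begin{cases}2\tau_k\tau_j(2-u_k),&j\equiv k,\\2\tau_k(u_k\tau_j-c_j\tau_{j+1}),&j\not\equiv k.\end{cases}\tag{4.1.3}$$

The subtracted term in (4.1.3) lies in $[0,\frac58]$, so $|\langle x_k,z_j\rangle|<1$. The first coordinates of $x_k,y_k,t_k/u_k,z_k$ lie in $(0,1)$, which gives the inequalities involving $(s,s)$. If $\tau_k\to0$, the pairs converge to $(s,s)$ and the graph is separated.

Suppose instead that $\tau_k\to\tau>0$. The closure adds the limits along even and along odd indices. These are given by the same formulas with $\tau_k=\tau_{k+1}=\tau$, and (4.1.1)–(4.1.3) remain valid for them. Separation fails only in (4.1.1), between the two limits of $(x_k,y_k)$, and these have the same second component. Hence the graph is weakly separated, and each $(x_k,y_k)$ is simple. Lemma 3.2 applies in both cases. ∎

Taking $\lim d_k<\rho$ shows that the convergence theorem of [9] fails without strict convexity, already for four equations in one unknown. Letting $d_k$ tend slowly to $\rho$ shows that, with strict convexity, $\rho-d_k$ and $u_k-\rho$ can both eventually exceed any given null sequence.

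To prescribe $u_k$ independently, we must allow the two errors to have unrelated sizes, and $u_k$ to move irregularly. The next lemma puts both sequences on a common scale.

**4.2. LEMMA.** *Let $\beta_k$ decrease strictly to 0, let $\gamma_k\to0$, and suppose $0<\beta_k,\gamma_k\le\delta^2$, where $\delta>0$. There are positive null sequences $g_k,\tau_k,v_k,w_k$, with $\tau_k$ strictly decreasing, such that*

$$g_k,\tau_k,w_k\le2\delta,\qquad v_k\le6\delta,\qquad g_k/2\le v_k\le6g_k,\tag{4.2.1}$$

$$\beta_k+g_k(\tau_j-\tau_k)<\beta_j\quad(j\ne k),\qquad\beta_k<g_k\tau_k,\tag{4.2.2}$$

$$\gamma_j+w_j(v_k-v_j)<\gamma_k\quad(\gamma_j\ne\gamma_k),\qquad\gamma_j<w_jv_j.\tag{4.2.3}$$

*If $\gamma_j=\gamma_k$, then $v_j=v_k$ and $w_j=w_k$.*

*Proof.* Put $\lambda_{-2}=\lambda_{-1}=\delta^2$. Choose $1=k_0<k_1<\cdots$ inductively so that

$$\beta_k\le4^{-i}\delta^2\quad\text{and}\quad\gamma_k\le4^{-i}\lambda_{i-2}\qquad(k\ge k_i),$$

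where $\lambda_i=\min\{\gamma_k:k<k_{i+1}\}$ for $i\ge0$. This is possible because $\lambda_{i-2}$ is known before $k_i$ is chosen. The function

$$G(\gamma)=\sqrt\gamma+\delta\sum_{l\ge0}2^{-l}\frac{\gamma}{\gamma+\lambda_l}$$

is strictly concave on $[0,\infty)$ and vanishes at 0. It is differentiable for $\gamma>0$, with $G'(\gamma)\ge1/(2\sqrt\gamma)$. Put $v_k=G(\gamma_k)$ and $w_k=1/G'(\gamma_k)\le2\sqrt{\gamma_k}$. Strict concavity gives (4.2.3).

Let $k_i\le k<k_{i+1}$. The fraction $\gamma_k/(\gamma_k+\lambda_l)$ is at least $\frac12$ for $l\ge i$ and at most $4^{-i}$ for $l\le i-2$. Also $\sqrt{\gamma_k}\le2^{-i}\delta$. Therefore

$$2^{-i}\delta\le v_k\le6\cdot2^{-i}\delta.$$

Choose $g_k$ strictly decreasing, with $2^{-i}\delta<g_k\le2^{1-i}\delta$ on this block of indices. Then $g_k>\sqrt{\beta_k}$, and so

$$\tau_k:=\sum_{j\ge k}\frac{2(\beta_j-\beta_{j+1})}{g_j+g_{j+1}}\le2\sqrt{\beta_k}.$$

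This gives (4.2.1). Finally,

$$g_{k+1}<\frac{\beta_k-\beta_{k+1}}{\tau_k-\tau_{k+1}}<g_k,\tag{4.2.4}$$

and summing the increments of $\beta$ between $j$ and $k$, or beyond $k$, yields (4.2.2). ∎

**4.3. LEMMA.** *Let $(d_k),(u_k)$ be admissible with limit 1, and suppose $1/d_k,u_k\le1+\delta^2$, where $0<\delta\le1/10$. Then they have a script of type $(3,2)$ with a separated graph. All its vectors lie within $C\delta$ of $s$, where $C$ is an absolute constant.*

*Proof.* Apply Lemma 4.2 to $\beta_k=1/d_k-1$ and $\gamma_k=u_k-1$. Put

$$V_k=v_ke_k,\quad W_k=w_ke_k-2\tau_{k+1}e_{k+1},\quad a_k=1+\beta_k-g_k\tau_k,\quad c_k=u_k-\langle V_k,W_k\rangle.$$

Then $1-4\delta^2\le a_k<1$ and $1-12\delta^2\le c_k<1$. Define

$$\begin{aligned}
x_k&=(a_k,\ g_ke_k,\ V_k/d_k),& y_k&=d_k(1,\ \tau_ke_k+\tau_{k+1}e_{k+1},\ 0),\\
t_k&=(1,\ 0,\ V_k),& z_k&=(c_k,\ c_k\tau_{k+1}e_{k+1}-12w_ke_k,\ W_k).
\end{aligned}\tag{4.3.1}$$

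Conditions (S1) and (S2) follow as in Theorem 4.1, now using $a_k+g_k\tau_k=1/d_k$. Also $\langle x_k,y_k\rangle=1$ and $\langle t_k,z_k\rangle=u_k$. These facts hold for any vectors $V_k$ for which $c_k>0$.

All four sequences converge to $s$ and stay within $C\delta$ of it. The first coordinates of $x_k,y_k,t_k/u_k,z_k$ lie in $(0,1)$, and $\langle t_k,y_j\rangle=d_j$. Three kinds of inner product remain.

First, (4.2.2) gives, for $j\ne k$,

$$0<\langle x_k,y_j\rangle\le d_j(a_k+g_k\tau_j)<d_j(1+\beta_j)=1.$$

Second,

$$\langle x_k,z_j\rangle=a_kc_j-\begin{cases}w_j(12g_k-v_k/d_k),&j\equiv k,\\\tau_{j+1}(2v_k/d_k-c_jg_k),&j\not\equiv k.\end{cases}$$

By (4.2.1) and $1\le1/d_k\le2$, the subtracted term lies in $[0,48\delta^2]$. Thus $|\langle x_k,z_j\rangle|<1$.

Third,

$$\langle t_k,z_j\rangle=\begin{cases}c_j+w_jv_k=u_j+w_j(v_k-v_j),&j\equiv k,\\c_j-2\tau_{j+1}v_k,&j\not\equiv k.\end{cases}$$

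This is positive. By (4.2.3) it is less than $u_k$, unless $j\equiv k$ and $u_j=u_k$.

It remains to break these ties. Group the indices into classes of equal parity and equal $u_k$. Each class is finite, since $u_k>1$ and $u_k\to1$. Within a class the $V_k$ coincide, while the $W_k$ have distinct directions because the $\tau_{k+1}$ are distinct. For $k$ in the class, replace $V_k$ by $V_k+\theta W_k/|W_k|$, with $\theta>0$, and recompute $c_k$ and (4.3.1). For distinct $j,k$ in the class we then have

$$\langle t_k,z_j\rangle=u_j+\theta\big(\langle W_k,W_j\rangle/|W_k|-|W_j|\big)<u_k.$$

The pairs with indices outside the class, together with $(s,s)$, form a compact set. So a small enough $\theta$ preserves every strict inequality already obtained. Treat the classes in turn, with values $\theta\le\delta$ tending to zero. Each pair is altered only once, and the pairs still converge to $(s,s)$. The resulting graph is separated. ∎

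**4.4. THEOREM.** *Let $(d_k),(u_k)$ be admissible with limit $\rho$, and let $N\ge0$ be an integer such that*

$$\rho/1.01\le d_k<u_k\le1.01\rho\qquad(k>N).$$

*Let $Ax=b$ be inconsistent, with $\operatorname{rank}A\ge N+2$ and $\dim K\ge N+3$, and fix a starting direction. Then there is a smooth, strictly convex norm for which the run is infinite and*

$$\langle s,y_k\rangle=d_k,\qquad\|t_k\|=u_k\qquad\text{for all }k\ge1.$$

*Consequently, a pair of sequences is produced by an infinite run, for some system and some smooth, strictly convex norm, if and only if it is admissible.*

*Proof.* Let $\rho=1$. Lemma 4.3 gives a script for the terms with $k>N$. By Lemma 3.2 and induction, it suffices to show that one term can be prefixed to a script with separated graph, at the cost of one more dimension in each of $K$ and $K^\perp$.

Number the given script from 1, and let $0<d_0<d_1$ and $u_0>1$. Append two coordinates, the first to $K$ and the second to $K^\perp$, and extend the old vectors by zeros. Put

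$$x_0=(0;1,u_0/d_0),\quad y_0=((d_0/d_1)y_1;1,0),\quad t_0=(s;0,u_0),\quad z_0=(0;-u_0/d_0,1).$$

Then (S1) holds. So does (S2), since

$$y_1=\frac{d_1}{d_0}y_0+\frac{d_1}{u_0}Ez_0,\qquad d_1\langle x_1,y_0\rangle=d_0.$$

Among the new vectors,

$$\langle x_0,y_0\rangle=1,\quad\langle t_0,z_0\rangle=u_0,\quad\langle x_0,z_0\rangle=0,\quad\langle t_0,y_0\rangle=d_0.$$

For every old pair $(x,y)$,

$$\langle x_0,y\rangle=\langle x,z_0\rangle=0,\qquad|\langle x,y_0\rangle|\le d_0/d_1<1,\qquad|\langle t_0,y\rangle|\le1<u_0.$$

The enlarged graph is therefore separated. The "only if" assertion is Theorem 3.1. ∎

For sequences close to their limit, the norm can be nearly Euclidean and have the symmetries of an $l_p$ norm.

**4.5. COROLLARY.** *Let $\operatorname{rank}A\ge2$ and $\dim K\ge3$, and suppose that the entries of $s$ have distinct nonzero absolute values. Start in the direction of $s$, and let $\Lambda>1$. There is $\delta>0$ with the following property. Every admissible pair with limit $|s|$ which stays within a factor $1+\delta^2$ of that limit is produced by a smooth, strictly convex norm which is invariant under permutations and sign changes of the coordinates and satisfies $\Lambda^{-1}|z|\le\|z\|\le\Lambda|z|$.*

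*Proof.* Scale $b$ so that $|s|=1$. Take the script of Lemma 4.3, padded with zeros, and write $y_1=d_1(1,\zeta,0)$. In the proof of Lemma 3.2 we may take for $T$ the shear $(\xi_0,\xi,V)\mapsto(\xi_0+\langle\xi,\zeta\rangle,\xi,V)$ followed by an orthogonal map. Since $|\zeta|\le3\delta$, the transformed graph lies within $O(\delta)$ of $(s,s)$.

Every signed permutation $Q\ne\pm I$ satisfies $|\langle Qs,s\rangle|<1$. So, for small $\delta$, the union of the images of the graph under all signed permutations is separated, and its vectors have length less than $\Lambda$. Apply Lemma 2.1(ii) to this union, and conclude as in Lemma 3.2. ∎

## 5. THE SIZE OF THE SYSTEM

Throughout this section the norm is smooth and strictly convex. Write $f_k=f(y_k)$, so that $t_k=d_ky_k'+f_k$. If $\dim K=1$, then $f_1=0$ and $u_1=d_1$. If $A=0$, then $t_1^*\in K$. In these two cases the algorithm stops at once.

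**5.1. LEMMA.** *In an infinite run,*

$$|\langle f_k,t_k^*\rangle-u_k|\le d_k,\qquad\langle t_{k+1},t_k^*\rangle\le d_{k+1}.\tag{5.1.1}$$

*If step* (d) *is used at the $k$th iteration, then $f_{k+1}$ is orthogonal to both $y_k$ and $r_k$.*

*Proof.* The first inequality follows from $t_k=d_ky_k'+f_k$. In step (d), $f_{k+1}$ is a multiple of $f(w)$, which is orthogonal to $w$ and to $r_k-y_k$. This gives the last assertion. In step (c), $f_{k+1}$ is orthogonal to $y_{k+1}=r_k$. So in both cases $\langle f_{k+1},t_k^*\rangle=\langle f_{k+1},Et_k^*\rangle=0$, and $\langle t_{k+1},t_k^*\rangle=d_{k+1}\langle y_{k+1}',t_k^*\rangle\le d_{k+1}$. ∎

**5.2. THEOREM.** *If $\dim K=2$, every infinite run satisfies*

$$\limsup(\rho-d_k)^{1/k}\le\tfrac12.$$

*If in addition $\operatorname{rank}A\ge2$, then for each $q\in(0,\frac12)$ and each starting direction there is a smooth, strictly convex norm with $\lim(\rho-d_k)^{1/k}=q$.*

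*Proof.* By Lemma 5.1, step (d) would give $f_{k+1}=0$ and end the run. So step (c) is always used.

Parametrize the line $\{Y\in K:\langle s,Y\rangle=1\}$ affinely as $Y(\zeta)$, so that the differentiable convex function $h(\zeta)=\|Y(\zeta)\|'$ has its unique minimum $1/\rho$ at 0. Write $y_k=d_kY(\zeta_k)$, choosing the orientation so that $\zeta_1>0$. Then

$$\langle f_k,Y(\zeta)\rangle=d_kh'(\zeta_k)(\zeta_k-\zeta).$$

The test in (c) reads $h'(\zeta_{k+1})(\zeta_{k+1}-\zeta_k)\le0$. Since $d_k<d_{k+1}<\rho$, it follows that $0<\zeta_{k+1}<\zeta_k$.

Put $\ell_k=\zeta_k-\zeta_{k+1}$ and $\beta_k=1/d_k-1/\rho$. We have $Et_k^*=c_kY(\zeta_{k+1})$, where $c_k=\langle s,t_k^*\rangle$ is positive and tends to $\langle s,t^*\rangle=\rho$. By (5.1.1),

$$c_kd_kh'(\zeta_k)\ell_k\ge\rho-d_k=\rho d_k\beta_k.$$

Convexity gives $\beta_{k-1}-\beta_k\ge h'(\zeta_k)\ell_{k-1}$. Hence

$$\frac{\beta_{k-1}}{\beta_k}\ge1+\frac{\rho\,\ell_{k-1}}{c_k\ell_k}\ge2\Big(\frac{\rho\,\ell_{k-1}}{c_k\ell_k}\Big)^{1/2}.$$

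Multiply these inequalities. The factors $\ell_{k-1}/\ell_k$ telescope, $\ell_k\le\zeta_1$, and $c_k\to\rho$. The first assertion follows.

For the second, choose $\lambda\in(\sqrt q,1)$ and $\eta>0$ with $1+2\eta<\lambda(1/q-1)$. Let $C=(1+\eta)/(1-\lambda)^2$. For small $\delta>0$ put

$$\beta_k=\delta^2q^k,\quad d_k=\frac1{1+\beta_k},\quad u_k=1+\eta\beta_k,\quad\tau_k=\delta\lambda^k,\quad g_k=\frac{(1+2\eta)\beta_k}{\tau_k-\tau_{k+1}},$$

$$V_k=\delta(\lambda^k,\lambda^{2k}),\qquad W_k=C\delta q^k(2\lambda^{-k},-\lambda^{-2k}),\qquad c_k=u_k-C\beta_k.$$

Then (4.2.4) holds, and with it (4.2.2). The vectors

$$\begin{aligned}
x_k&=(1+\beta_k-g_k\tau_k,\ g_k,\ V_k/d_k),& y_k&=d_k(1,\ \tau_k,\ 0),\\
t_k&=(1,\ 0,\ V_k),& z_k&=(c_k,\ c_k\tau_{k+1},\ W_k)
\end{aligned}$$

satisfy (S1) and (S3), so they form a script of type $(2,2)$. They converge to $s$ and lie within $O(\delta)$ of it. For small $\delta$, all inner products between them are therefore positive. The inequalities involving $y_j$ or $(s,s)$ are checked as in Lemma 4.3. Next,

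$$\langle t_k,z_j\rangle=u_j-C\beta_j(1-\lambda^{k-j})^2.$$

This equals $u_k$ for $k=j$, is less than $u_k$ for $k<j$, and is at most $1-\beta_j$ for $k>j$. Finally,

$$\langle x_k,z_j\rangle=(1+\beta_k)\langle t_k,z_j\rangle+c_jg_k(\tau_{j+1}-\tau_k).$$

For $k>j$, (4.2.2) bounds this by $(1+\beta_k)(1-\beta_j)+\beta_{j+1}-\beta_k<1$. For $k\le j$ it is at most

$$(1+\beta_k)(1+\eta\beta_k)-(1-C\delta^2)(1+2\eta)\beta_k,$$

which is less than 1 for all $k$ when $\delta$ is small. The graph is separated, and Lemma 3.2 applies. ∎

**5.3. THEOREM.** *Suppose that $\operatorname{rank}A=1$, the run is infinite, and $u_k$ is strictly decreasing. Then*

$$\sum_k\frac{u_k-\rho}{(\rho-d_{k+3})^2}=\infty.$$

*Proof.* Write $t_k=t+v_ka$, where $a$ spans $K^\perp$ and $\|a\|=1$. The convex function $U(v)=\|t+va\|-\rho$ vanishes only at 0 and satisfies $|U'|\le1$. Put $\ell_k=|v_{k+1}-v_k|$ and $D_k=\rho-d_k$. Then $\ell_k\to0$. By (5.1.1), $u_k+U'(v_k)(v_{k+1}-v_k)\le d_{k+1}$, and so

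$$\ell_k\ge|U'(v_k)|\ell_k\ge D_{k+1}.\tag{5.3.1}$$

If $j<k$ and $v_j,v_k$ have the same sign, then $|v_j|>|v_k|$ because $u_j>u_k$. Convexity and (5.3.1) then give

$$u_j-\rho\ge|U'(v_k)|(|v_j|-|v_k|)\ge D_{k+1}(|v_j|-|v_k|)/\ell_k.\tag{5.3.2}$$

Suppose that $\theta_j=(u_j-\rho)/D_{j+3}^2$ is summable. If $v_j$ and $v_{j+1}$ have the same sign, (5.3.1) and (5.3.2) give $\theta_j\ell_{j+1}\ge1$. This is impossible for large $j$, so the signs eventually alternate. From then on $\ell_j-\ell_{j+1}=|v_j|-|v_{j+2}|>0$, and (5.3.2) with $k=j+2$ gives

$$\ell_j-\ell_{j+1}\le\theta_jD_{j+3}\ell_{j+2}\le\rho\theta_j\ell_{j+1}.$$

Since $\prod(1+\rho\theta_j)$ converges, $\ell_j$ is bounded away from zero, a contradiction. ∎

**5.4. COROLLARY.** *Fix an inconsistent system and a starting direction. Every admissible pair within a factor 1.01 of its limit is produced by some smooth, strictly convex norm if and only if $\operatorname{rank}A\ge2$ and $m-\operatorname{rank}A\ge3$.*

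*Proof.* Sufficiency is Theorem 4.4 with $N=0$. For necessity take $d_k=(1+1/(100k))^{-1}$ and $u_k=1+2^{-k}/100$. Theorem 5.2 excludes $\dim K=2$, and Theorem 5.3 excludes rank one. In the smaller cases the run is finite. ∎

Lastly, the dependence on $N$ in Theorem 4.4 cannot be removed.

**5.5. THEOREM.** *Suppose that an infinite run has $\rho=1$, $u_1=2$, $u_2=\cdots=u_N=4$, and $d_{k+1}\ge100d_k$ for $k\le N$. Then $N\le11^{\operatorname{rank}A}$.*

*Proof.* Fix $j$ with $2\le j\le N$. By steps (c) and (d),

$$Et_j^*=\mu\,y_{j+1}/d_{j+1}-\nu\,y_j/d_j$$

with $\mu>0$ and $\nu\ge0$. Therefore

$$\langle f_j,t_j^*\rangle=\mu\big(1-(d_j/d_{j+1})\langle y_j',y_{j+1}\rangle\big)\ge0.99\mu.$$

Since $d_j<1/100$, (5.1.1) gives $\mu\le5$. For $k<j$,

$$|\langle t_k,t_j^*\rangle-(\mu-\nu)|=d_k|\langle y_k',t_j^*-Et_j^*\rangle|\le(1+\mu+\nu)/100.$$

Taking $k=1$ and using $|\langle t_1,t_j^*\rangle|\le2$, we get $\nu\le8$. Hence $\langle t_k,t_j^*\rangle\le2.28$ for every $k<j$, while $\langle t_j,t_j^*\rangle=4$.

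Thus $t_1,\dots,t_N$ are at mutual distances greater than 1. They lie in $t+K^\perp$, within distance 5 of $t$. Comparing the volumes of balls of radii $1/2$ and $11/2$ in this affine space proves the bound. ∎

The rank needed for an unrestricted initial segment of length $N$ thus lies between $\log_{11}N$ and $N+2$ in the worst case. We have not determined its order of growth.
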